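# SAD Neural Networks Diverge at a Polynomial Rate: True Losses and Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kranz, Gallon, Dereich and Jentzen showed that a well-initialized gradient flow fitting a nonlinear polynomial with a smooth neural network escapes to infinity while its loss tends to zero. Their theorem assumes that the expected loss is definable in an o-minimal structure, concerns continuous time only, and gives no lower bound on the speed of escape. We strengthen it in all three respects. We remove the definability assumption on the expected loss for a class of distributions containing Gaussian mixtures and all positive Lipschitz densities on a cube. We extend the theorem to gradient descent and stochastic gradient descent with decaying step sizes. For the logistic, hyperbolic tangent, softplus, swish, GELU and Mish functions, we prove that the parameters grow at least like a power of the training time, outside a set of times of density zero.

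## 1 Introduction

Convergence proofs for gradient methods usually need bounded parameters. Kranz, Gallon, Dereich and Jentzen [1] showed that boundedness fails in a basic regression problem. Take a sufficiently big network with a sublinear, analytic and definable (SAD) activation, a polynomial target of degree at least two, and enough generic data. Their main result [1, Corollary 3.6] gives an $\varepsilon>0$ such that every gradient flow starting at loss below $\varepsilon$ diverges while its loss tends to zero.

For data with a density, this result assumes that the expected loss is definable. Integration does not in general stay within a given o-minimal structure, and we know of no way to verify the assumption for deep networks, even with uniform data. Moreover, the extension to (stochastic) gradient descent is left open in [1], and the experiments there suggest logarithmic growth. We therefore ask:

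> Does divergence occur for true losses and for discrete algorithms, and how fast is it?

### 1.1 Contributions

Our main result is Corollary 3.6. It applies to networks of any depth and improves [1, Corollary 3.6] in three ways.

- **True losses.** The expected loss need not be definable. The density itself may contain a non-definable Lipschitz factor.
- **Stochastic gradient descent (SGD).** For $k$ layers and step sizes $\gamma(n+1)^{-\alpha}$ with $1-\frac1{2k}<\alpha\le1$, the loss tends to zero and the iterates diverge with probability $1-O(\gamma^2)$. We use no clipping, projection or global Hessian bound.
- **Polynomial divergence.** For the six standard SAD activations, the flow satisfies $\|\Theta(t)\|\ge t^\beta$ for some $\beta>0$, outside a set of times of density zero. An analogous bound holds for SGD. In particular, a flow below the threshold cannot grow logarithmically.

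Two intermediate results may be of independent interest. First, parametric integrals of nonnegative functions definable in the structure $\mathbb R_{\mathcal G,\exp}$ are **definable up to a bounded factor**, and their generalized critical values cannot accumulate at zero (Lemma A.2 and Theorem 2.4). Second, the loss of a fixed network fitting a nonlinear polynomial is **bounded below by a negative power of the parameter norm** (Theorem 3.3).

Section 2 treats the threshold and the dynamics, Section 3 treats polynomial targets, and Section 4 concludes. The longer proofs are in the Appendix.

### 1.2 Related work

The threshold in [1] comes from D'Acunto's finiteness theorem for generalized critical values [2]; see also [3]. Do, Jentzen and Kuckuck have since proved directional convergence [4] and non-oscillation [5] of gradient trajectories. Both theorems concern definable potentials in continuous time.

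Earlier divergence results include [6, 7, 8]. Lau [9] obtains growth of order $t^{1/3}$ from an open set of initializations for special architectures, such as those with a scalar bottleneck. That paper also proves divergence of gradient descent on invariant regions without critical points under a global Hessian bound, and of SGD in projection models.

Polynomial smoothness of network losses is used for gradient descent in [10, 11]. In particular, Mu and Klabjan [10] allow the parameters to grow and bound the smallest gradient norm. We combine this kind of smoothness with a standard martingale argument in the style of [12], and we identify the limiting loss.

Integrals of globally subanalytic functions are definable in $\mathbb R_{\mathrm{an},\exp}$ [13, 14], but this does not cover exponentials with unbounded parameters. Definable approximations of volumes with *additive* error go back to [15]. Near zero loss we need *multiplicative* error, which we obtain by adapting Rosenlicht's asymptotic integration in Hardy fields [16] to families. Our lower bound on the loss uses the ideal-chain argument familiar from Noetherian functions [17] and a classical sublevel set estimate [18].

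### 1.3 Limitations and outlook

A good initialization is still required, and neither the threshold nor the exponent $\beta$ is explicit. Constant step sizes and Adam are not covered. We can remove the exceptional set of times only for gradient flows of definable losses (Remark 3.7). We prove no upper bound on the loss as a function of time, and we report no experiments.

## 2 A threshold for true losses and stochastic gradient descent

We write $\langle z\rangle=1+\|z\|$, and $\lesssim$ denotes an inequality up to a constant factor. *Definable* means definable with real parameters in some o-minimal expansion of the real field [19].

**Definition 2.1 (Tame functions).** Let $\mathbb R_{\mathcal G}$ be the real field with multisummable series [20]. We call a set or function *tame* if it is definable in the o-minimal structure $\mathbb R_{\mathcal G,\exp}$ obtained by adding the exponential function.

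**Example 2.2.** Everything definable in $\mathbb R_{\mathrm{an},\exp}$ is tame. This covers the logistic, hyperbolic tangent, softplus, swish and Mish functions, the squared error and the Huber loss. GELU is tame as well. Indeed, for $x\ge1$,
$$\int_x^\infty e^{-t^2}dt=\frac{e^{-x^2}}{2x}E(x^{-2}),\qquad E(z)=\int_0^\infty\frac{e^{-u}}{\sqrt{1+uz}}\,du,$$
and $E$ is a Borel sum in the positive direction, so $E|_{[0,1]}$ is definable in $\mathbb R_{\mathcal G}$.

**Definition 2.3 (Admissible distributions).** A probability measure on $\mathbb R^m$ is *admissible* if it is the sum of a finitely supported measure and a measure $p(x)q(x)\,dx$, where $p\ge0$ is tame and $q>0$ is Lipschitz and constant outside some ball. Either summand may vanish.

Empirical measures and finite Gaussian mixtures are admissible. So is every positive Lipschitz density on a compact tame set.

Let $\mathcal L\colon\mathbb R^d\to[0,\infty)$ be $C^1$. A real number $c$ is a *generalized critical value* of $\mathcal L$ if there are $\theta_j$ with $\mathcal L(\theta_j)\to c$ and $\langle\theta_j\rangle\|\nabla\mathcal L(\theta_j)\|\to0$. This agrees with the notion in [1]. We define the *threshold*
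$$\varepsilon(\mathcal L)=\inf\{c>0\mid c\text{ is a generalized critical value of }\mathcal L\}\in[0,\infty].$$

**Theorem 2.4 (Threshold for true losses).** *Let $\mathcal L\colon\mathbb R^d\to[0,\infty)$ be $C^1$. Assume that*

- *(a) $\mathcal L(\theta)=\int F(\theta,x)\,d\mu(x)$ with $F\ge0$ tame and $\mu$ admissible, or*
- *(b) $\mathcal L$ is definable.*

*Then the following hold.*

- *(i) $\varepsilon(\mathcal L)>0$.*
- *(ii) Suppose that $\mathcal L(\theta)\ge c\langle\theta\rangle^{-\kappa}$ for all $\theta$, where $c,\kappa>0$. For every $B<\varepsilon(\mathcal L)$ there is $c'>0$ such that $\|\nabla\mathcal L(\theta)\|\ge c'\langle\theta\rangle^{-\kappa-1}$ whenever $\mathcal L(\theta)\le B$.*

*Proof.* See Appendix A. Under (b), part (i) already follows from [2]. ∎

**Remark 2.5.** Smoothness of the density would not suffice in (a). Take $F(\theta,x)=\max(0,1-(x-\theta)^2)^2$ and a density proportional to $\sum_{j\ge1}e^{-j}\chi(x-10j)$, with $\chi$ a smooth bump supported in $[-1,1]$. Then $\mathcal L$ has positive local maxima whose values tend to zero.

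We now recall the setting of [1]. An *architecture* is a tuple $\mathcal A=(d_0,\dots,d_k,\psi)$, and we put $m=d_0$. For parameters $\theta=(W_1,b_1,\dots,W_k,b_k)\in\mathbb R^d$, the *response* is $\mathcal N_\theta(x)=z_k$, where
$$z_1=W_1x+b_1,\qquad z_{i+1}=W_{i+1}\psi(z_i)+b_{i+1}\in\mathbb R^{d_{i+1}}$$
and $\psi$ acts componentwise. The activation $\psi\colon\mathbb R\to\mathbb R$ is *SAD* if it is analytic, definable and satisfies $|\psi(z)|\lesssim\langle z\rangle$.

**Definition 2.6 (Regular loss).** A $C^1$ function $\ell\colon\mathbb R^{d_k}\times\mathbb R^{d_k}\to[0,\infty)$ is a *regular loss* if $\ell(y,y)=0$, if $\ell(u,y)\gtrsim\min(1,\|u-y\|^2)$, and if $\nabla_u\ell(u,y)$ is Lipschitz in $u$, uniformly in $y$.

The squared error and the Huber loss are regular. Given a target $f$ and a probability measure $\mu$, we put
$$F(\theta,x)=\ell(\mathcal N_\theta(x),f(x)),\qquad\mathcal L(\theta)=\int F(\theta,x)\,d\mu(x).$$
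A *gradient flow* is a solution $\Theta\colon[0,\infty)\to\mathbb R^d$ of $\Theta'=-\nabla\mathcal L(\Theta)$. *SGD* with deterministic step sizes $\eta_n>0$ is the recursion $\theta_{n+1}=\theta_n-\eta_ng_n$. Here $g_n$ is the average of $\nabla_\theta F(\theta_n,\cdot)$ over a batch of fresh independent samples from $\mu$, of any prescribed size. We also allow $g_n=\nabla\mathcal L(\theta_n)$, which is gradient descent. We write $\tau_n=1+\sum_{j<n}\eta_j$.

**Theorem 2.7 (Asymptotic optimality).** *Let $\psi$ be SAD, let $\ell$ be regular, let $f$ be measurable of polynomial growth, and let $\mu$ have finite moments of all orders. Then $\mathcal L$ is finite and $C^1$. Suppose that $\mathcal L(\theta_0)<\varepsilon(\mathcal L)$.*

*(i) Every gradient flow starting at $\theta_0$ satisfies*
$$\mathcal L(\Theta(t))\to0,\qquad\langle\Theta(t)\rangle\lesssim\sqrt{1+t},\qquad\int_0^\infty\|\nabla\mathcal L(\Theta(t))\|^2dt<\infty.$$

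*(ii) For every $\delta>0$ there is a constant $C$, independent of the step and batch sizes, with the following property. If $\tau_n\to\infty$ and $\sigma=\sum_n\eta_n^2\tau_n^{2k-2+\delta}$, then with probability at least $1-C\sigma$, SGD starting at $\theta_0$ satisfies*
$$\mathcal L(\theta_n)\to0,\qquad\langle\theta_n\rangle\lesssim\sqrt{\tau_n},\qquad\sum_n\eta_n\|\nabla\mathcal L(\theta_n)\|^2<\infty.$$

*Proof.* See Appendix B. ∎

## 3 Polynomial divergence for polynomial target functions

To obtain a rate, we need an activation whose sublinearity survives the degenerations caused by large parameters.

**Definition 3.1 (Noetherian SAD activations).** A SAD activation $\psi$ is *Noetherian SAD* if there are a polynomial vector field $V$ on some $\mathbb R^s$, a closed semialgebraic set $S\subseteq\mathbb R^s$ and a polynomial $h\colon\mathbb R^s\to\mathbb R$ such that:

- (N1) every solution of $Y'=V(Y)$ with $Y(0)\in S$ exists on all of $\mathbb R$, and $h\circ Y$ is Lipschitz, with a constant that may depend on $Y$;
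- (N2) $\psi=h\circ Y_\psi$ for a solution $Y_\psi\colon\mathbb R\to S$ of polynomial growth.

**Example 3.2.** All six SAD activations listed in [1] are Noetherian SAD.

| $\psi$ | $S$ | $V$ | $h$ |
|---|---|---|---|
| logistic | $y\in[0,1]$ | $y(1-y)$ | $y$ |
| tanh | $w\in[-1,1]$ | $1-w^2$ | $w$ |
| softplus | $(u,y)\in\mathbb R\times[0,1]$ | $(y,\ y(1-y))$ | $u$ |
| swish, $b>0$ | $(z,y)\in\mathbb R\times[0,1]$ | $(1,\ by(1-y))$ | $zy$ |
| GELU | $(z,u,g)\in\mathbb R^3$ | $(1,\ g,\ -zg)$ | $zu$ |
| Mish | $(z,y,w)\in\mathbb R\times[0,1]\times[-1,1]$ | $(1,\ y(1-y),\ y(1-w^2))$ | $zw$ |

To check (N1), note that $y$ is constant or a logistic curve, and that $g$ is a multiple of $e^{-z^2/2}$. For Mish, either $w\equiv\pm1$ or $w=\tanh(c+\int y)$. So in the last three rows, the factor multiplying $z$ is bounded and its derivative decays at least exponentially at $\pm\infty$. The first three rows are immediate.

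Given $\mathcal D_N\subseteq(\mathbb R^m)^N$, we call $\mu$ *$\mathcal D_N$-rich* if it has a nonzero absolutely continuous part, or has atoms at all entries of some tuple in $\mathcal D_N$.

Let $\psi$ be SAD and let $f$ be a polynomial of degree at least two. By [1, Theorem 3.4], there are $N$ and an open dense conull set $\mathcal D_N$ such that no response agrees with $f$ on a tuple in $\mathcal D_N$ or on a set of positive Lebesgue measure. Hence $\mathcal L>0$ for every $\mathcal D_N$-rich $\mu$. The next theorem makes this quantitative.

**Theorem 3.3 (Quantitative non-representability).** *Let $\mathcal A$ be any architecture with Noetherian SAD activation, and let $f$ be a polynomial of degree at least two. There are $\kappa>0$, $N\in\mathbb N$ and an open dense conull set $\mathcal D_N\subseteq(\mathbb R^m)^N$ with the following property. For every regular $\ell$ and every $\mathcal D_N$-rich $\mu$, there is $c>0$ such that*
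$$\mathcal L(\theta)\ge c\langle\theta\rangle^{-\kappa}\qquad\text{for all }\theta\in\mathbb R^d.$$

*Proof.* See Appendix C. ∎

**Remark 3.4.** The theorem fails for the SAD activation $\psi(z)=\tanh(z)/z$. For $z\ge\frac12$ we have $R\psi(Rz)=1/z+O(e^{-R})$, and
$$1-x^2=2\Big(\frac1{1-x}+\frac1{1+x}\Big)^{-1}.$$
So the architecture $(1,2,1,1,\psi)$ approximates $1-x^2$ on $[-\frac12,\frac12]$ with error $O(e^{-R})$, using parameters of size $O(R^2)$.

We use the width condition of [1]. For a polynomial $f$ of degree $D$, we call $\mathcal A$ *sufficiently big* if some hidden layer has width at least $d_k\big(\binom{D+m}{m}-m\big)$, all earlier layers have width at least $m$, and all later layers have width at least $d_k$. The following variant of [1, Theorem 3.5] supplies the domination needed for unbounded data.

**Proposition 3.5 (Approximation).** *Let $f$ be a polynomial of degree $D\ge2$, and let $\mathcal A$ be sufficiently big with non-polynomial SAD activation. If $\ell$ is regular and $\mu$ has finite moments of all orders, then $\inf\mathcal L=0$.*

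*Proof.* See Appendix D. ∎

Together, these results give our main result.

**Corollary 3.6 (Polynomial divergence).** *Let $f$ be a polynomial of degree at least two, and let $\mathcal A$ be sufficiently big with non-polynomial SAD activation $\psi$. There are $N$ and an open dense conull set $\mathcal D_N\subseteq(\mathbb R^m)^N$ with the following property. Let $\ell$ be regular, and let $\mu$ be $\mathcal D_N$-rich with finite moments of all orders. Assume that*

- *(a) $\psi$ and $\ell$ are tame and $\mu$ is admissible, or*
- *(b) $\mathcal L$ is definable.*

*Then the open set $\{\mathcal L<\varepsilon(\mathcal L)\}$ is nonempty, and the following hold for every initialization $\theta_0$ in it.*

*(i) Every gradient flow satisfies $\mathcal L(\Theta(t))\to0$ and $\|\Theta(t)\|\to\infty$.*

*(ii) Let $\eta_n=\gamma(n+1)^{-\alpha}$ with $1-\frac1{2k}<\alpha\le1$ and $0<\gamma\le1$. With probability at least $1-C\gamma^2$, SGD satisfies $\mathcal L(\theta_n)\to0$ and $\|\theta_n\|\to\infty$. The constant $C$ is independent of $\gamma$ and the batch sizes. For gradient descent, the conclusion holds whenever $C\gamma^2<1$.*

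*(iii) Suppose that $\psi$ is Noetherian SAD. Take $\kappa$ from Theorem 3.3 and put $\beta=1/(2\kappa+2)$. Then $\mathcal L(\Theta(t))\gtrsim t^{-\kappa/2}$ for $t\ge1$, and*
$$\|\Theta(t)\|\ge t^\beta\quad\text{for all }t\ge1\text{ outside a set }E\text{ with }\int_E\frac{dt}t<\infty.$$
*If $\alpha<1$, then on an event of the probability given in (ii), we also have $\mathcal L(\theta_n)\gtrsim n^{-(1-\alpha)\kappa/2}$ for $n\ge1$, and*
$$\|\theta_n\|\ge n^{(1-\alpha)\beta}\quad\text{for all }n\ge1\text{ outside a set }E'\text{ with }\sum_{n\in E'}\frac1n<\infty.$$
*In particular, $E$ and $E'$ have density zero.*

*Proof.* Take $\mathcal D_N$ from Theorem 3.3 if $\psi$ is Noetherian SAD, and from [1, Theorem 3.4] otherwise. Then $\mathcal L>0$. Theorem 2.4(i) and Proposition 3.5 give $\varepsilon(\mathcal L)>0=\inf\mathcal L$.

Choose $\delta>0$ with $(1-\alpha)(2k+\delta)<1$. Then $\tau_n\to\infty$ and $\sigma\lesssim\gamma^2$, so Theorem 2.7 shows that the loss tends to zero. As $\mathcal L$ has a positive minimum on each closed ball, the parameters diverge. This proves (i) and (ii).

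For (iii), the lower bounds on the loss follow from Theorem 3.3 and the norm bounds in Theorem 2.7. Theorem 2.4(ii) and the gradient bounds in Theorem 2.7 give
$$\int_0^\infty\langle\Theta(t)\rangle^{-1/\beta}dt<\infty,\qquad\sum_n\eta_n\langle\theta_n\rangle^{-1/\beta}<\infty.\tag{1}$$
Where the claimed growth fails, the integrand is $\gtrsim1/t$ and the summand is $\gtrsim1/n$. Density zero follows from Kronecker's lemma. ∎

**Remark 3.7.** If $\mu$ has compact support, part (i) holds for every $C^1$ loss that vanishes exactly on the diagonal, still assuming (a) or (b). Indeed, $\mathcal L$ is then automatically $C^1$, and Appendix D still gives $\inf\mathcal L=0$.

In case (b), the flow satisfies $\|\Theta(t)\|\ge t^\beta$ for *all* large $t$. By [5, Theorem 1.1], the times at which a gradient trajectory of a definable $C^1$ function lies in a set definable in the same structure form a finite union of intervals. Applied to $\{\theta\cdot\nabla\mathcal L(\theta)<0\}$, this shows that $\|\Theta\|$ is eventually monotone. Then (1) gives $t\langle\Theta(t)\rangle^{-1/\beta}\to0$. We use [5] nowhere else.

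## 4 Conclusion

The divergence phenomenon of [1] holds for true losses under common data distributions, and it survives both time discretization and sampling noise. For the standard smooth activations, the parameters grow at least polynomially at most times, while the loss decays at most polynomially. Finding the exact exponents and treating constant step sizes remain open.

## References

[1] J. Kranz, D. Gallon, S. Dereich, A. Jentzen. SAD neural networks: divergent gradient flows and asymptotic optimality via o-minimal structures. NeurIPS 2025, arXiv:2505.09572.

[2] D. D'Acunto. Valeurs critiques asymptotiques d'une fonction définissable dans une structure o-minimale. *Ann. Polon. Math.* 75 (2000).

[3] K. Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier* 48 (1998).

[4] T. Do, A. Jentzen, B. Kuckuck. On the gradient conjecture at infinity: finite spherical length for gradient trajectories of definable potentials. arXiv:2610.29211.

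[5] T. Do, A. Jentzen, B. Kuckuck. Non-oscillation of gradient trajectories for definable potentials. arXiv:2612.33902.

[6] K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR 2020.

[7] P. Petersen, M. Raslan, F. Voigtlaender. Topological properties of the set of functions generated by neural networks of fixed size. *Found. Comput. Math.* 21 (2021).

[8] D. Gallon, A. Jentzen, F. Lindner. Blow up phenomena for gradient descent optimization methods in the training of artificial neural networks. arXiv:2211.15641.

[9] S.-C. Lau. Divergence of learning dynamics and compactification on quiver moduli. arXiv:2612.22491.

[10] S. Mu, D. Klabjan. Convergence guarantees of gradient descent for neural networks via generalized Lipschitz smoothness. arXiv:2608.11479.

[11] Y. Wang. Convergence of gradient descent for general neural network architectures beyond the NTK regime. arXiv:2606.23364.

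[12] H. Robbins, D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.

[13] G. Comte, J.-M. Lion, J.-P. Rolin. Nature log-analytique du volume des sous-analytiques. *Illinois J. Math.* 44 (2000).

[14] R. Cluckers, D. J. Miller. Stability under integration of sums of products of real globally subanalytic functions and their logarithms. *Duke Math. J.* 156 (2011).

[15] M. Karpinski, A. Macintyre. Approximating the volume of general Pfaffian bodies. In *Structures in Logic and Computer Science*, 1997.

[16] M. Rosenlicht. The rank of a Hardy field. *Trans. Amer. Math. Soc.* 280 (1983).

[17] A. Gabrielov, A. Khovanskii. Multiplicity of a Noetherian intersection. *Amer. Math. Soc. Transl.* 186 (1998).

[18] A. Carbery, M. Christ, J. Wright. Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.* 12 (1999).

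[19] L. van den Dries. *Tame Topology and O-minimal Structures.* Cambridge University Press, 1998.

[20] L. van den Dries, P. Speissegger. The field of reals with multisummable series and the exponential function. *Proc. London Math. Soc.* 81 (2000).

[21] L. van den Dries. T-convexity and tame extensions II. *J. Symbolic Logic* 62 (1997).

[22] P. Speissegger. The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.* 508 (1999).

# Appendix

## A Proof of Theorem 2.4

### Idea of proof

A nonnegative tame function has a tame antiderivative if we tolerate a bounded factor (Lemma A.1). Applying this one variable at a time, we write $\mathcal L=Mw$, where $M$ is tame and $w$ is bounded above and below (Lemma A.2). The factor $w$ need not be definable, but it has uniformly bounded variation along tame families of curves (Lemma A.3). It therefore cannot cancel the unbounded variation of $\log M$ near zero loss. This lets us run curve selection arguments in the spirit of [2, 3].

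We use cell decomposition, monotonicity and definable choice [19]. They imply:

- **(V)** A uniformly bounded definable family of maps from subsets of $\mathbb R$ to $\mathbb R^j$ has uniformly bounded total variation. Each member is $C^1$ off a finite set.

We also need two published results.

- **(G1)** [20, Theorems A and B]. The structure $\mathbb R_{\mathcal G}$ is o-minimal and polynomially bounded, with field of exponents $\mathbb Q$. The structure $\mathbb R_{\mathcal G,\exp}$ is o-minimal. On each piece of a finite tame partition, a tame function is a composition of $\exp$, $\log$ and $\mathbb R_{\mathcal G}$-definable functions. (This last statement is the usual consequence of quantifier elimination and universal axiomatization.)
- **(G2)** The valuation (Wilkie) inequality [21], applied to $\mathbb R_{\mathcal G}$. If an elementary extension of $\mathbb R_{\mathcal G}$ is generated by $s$ elements, then its natural value group has $\mathbb Q$-dimension at most $s$. That is, for nonzero elements $b_0,\dots,b_s$ there are integers $n_i$, not all zero, such that $|\prod_ib_i^{n_i}|$ lies between two positive reals.

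We write points of $\mathbb R^l\times\mathbb R$ as $(a,x)$ and put $\partial=\partial/\partial x$. A tame set is *thin* if its fibre over every $a$ is finite.

**Lemma A.1.** *Let $g\colon\mathbb R^l\times\mathbb R\to[0,\infty)$ be tame. There are a tame function $G$ and $C\ge1$ such that, outside a thin set, $\partial G$ exists and $g/C\le\partial G\le Cg$.*

*Proof.* Call a tame set *good* if the conclusion can be achieved on it. Thin sets are good. Finite unions of good sets are good, because the fibrewise boundary of a tame set is thin. If the lemma fails, there is therefore an ultrafilter $\mathcal U$ of tame subsets of $\mathbb R^{l+1}$ with no good member.

Let $\mathcal H$ be the ordered field of germs of tame functions along $\mathcal U$. Since $\mathcal U$ has no thin member, each member contains a cell in $\mathcal U$ whose nonempty fibres are open intervals. We can arrange that finitely many given tame functions are $C^1$ and monotone along these fibres. In particular, $\partial$ is a derivation of $\mathcal H$.

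For germs, write $u\preceq v$ if $|u|\le C|v|$ for some real $C$. Write $u\asymp v$ if $u\preceq v\preceq u$, and $u\prec v$ if $v\preceq u$ fails. For $b\ne0$ put $b^\dagger=\partial b/b$. Call $b\neq0$ *steady* if $b\asymp c$ for a tame function $c$ of $a$ alone, and *unsteady* otherwise. It suffices to find $G\in\mathcal H$ with $\partial G\asymp g$, since then $G$ or $-G$ exhibits a good member of $\mathcal U$.

**Step 1: If $b$ is unsteady and $w\preceq1$, then $\partial w\prec b^\dagger$.** Otherwise $|b^\dagger|\le C|\partial w|$ and $|w|\le C$ on a cell as above on which $b\ne0$. Since $w$ is monotone along the fibres, $\log|b|$ varies by at most $2C^2$ on each fibre. Evaluating $b$ on a tame section of the cell shows that $b$ is steady, a contradiction. Taking $w=0$, we see in particular that $b^\dagger\ne0$.

**Step 2: A small differential field.** By (G1), $g$ is the germ of a composition. List the germs of the coordinates and then those of all intermediate results as $h_1,\dots,h_s$. Put
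$$\mathcal F=\{\varphi(h_1,\dots,h_s)\mid\varphi\text{ definable in }\mathbb R_{\mathcal G}\}.$$
The field $\mathcal H$ is a definable ultrapower, hence an elementary extension of $\mathbb R_{\mathcal G}$, and $\mathcal F$ is the elementary substructure generated by the $h_i$. Thus (G2) applies to $\mathcal F$.

We claim that $\partial\mathcal F\subseteq\mathcal F$. Given $\varphi$, the $C^1$ cell decomposition in $\mathbb R_{\mathcal G}$ places $(h_1,\dots,h_j)$ in a cell on which $\varphi$ is the restriction of an $\mathbb R_{\mathcal G}$-definable $C^1$ function on an open set. So $\partial(\varphi(h_1,\dots,h_j))$ is an $\mathcal F$-linear combination of $\partial h_1,\dots,\partial h_j$. Together with $\partial e^h=e^h\partial h$ and $\partial\log h=h^\dagger$, this gives $\partial h_j\in\mathcal F$ by induction on $j$. The claim follows.

**Step 3: For unsteady $b\in\mathcal F$, the germs $b^\dagger$ fall into at most $s$ classes under $\asymp$.** Otherwise there are unsteady $b_i\in\mathcal F$ with $b_0^\dagger\prec\dots\prec b_s^\dagger$. Take $u=\prod b_i^{n_i}\asymp1$ from (G2), and let $j$ be the largest index with $n_j\ne0$. Then $\log|u|\preceq1$, but $\partial\log|u|=\sum n_ib_i^\dagger\asymp b_j^\dagger$. This contradicts Step 1.

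**Step 4: Integration.** If $g=0$ in $\mathcal H$, take $G=0$. If $g\asymp c$ is steady, take $G=cx$. Otherwise Step 3 provides an unsteady $b\in\mathcal F$ for which $b^\dagger$ is $\preceq$-minimal. Put $h=g/b^\dagger\in\mathcal F$. If $h\asymp c$ is steady, take $G=c\log|b|$.

If $h$ is unsteady, then $w=b^\dagger/h^\dagger\preceq1$ by minimality. For $G=hw$ we get $\partial G=g+h\,\partial w$. Step 1 gives $h\,\partial w\prec hb^\dagger=g$, so $\partial G\asymp g$. ∎

The next lemma is an approximate version of the Knothe–Rosenblatt rearrangement.

**Lemma A.2.** *Let $F\colon\mathbb R^l\times\mathbb R^m\to[0,\infty)$ be tame. There are $C\ge1$ and tame maps*
$$M\colon\mathbb R^l\to[0,\infty),\qquad(\phi,U)\colon\mathbb R^l\times(0,1)^m\to\mathbb R^m\times[1/C,C]$$
*such that, for every $a$ with $\int F(a,x)\,dx<\infty$ and every Borel function $\chi\ge0$,*
$$\int_{\mathbb R^m}\chi(x)F(a,x)\,dx=M(a)\int_{(0,1)^m}\chi(\phi(a,u))\,U(a,u)\,du.\tag{2}$$

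*Proof.* Let $m=1$ and apply Lemma A.1 to $F$. Put $\tilde F=\partial G$ off the thin set and $\tilde F=F$ on it. By cell decomposition, $H(a,x)=\int_{-\infty}^x\tilde F(a,y)\,dy\in[0,\infty]$ is a sum of boundedly many differences of one-sided limits of $G(a,\cdot)$. Hence $H$ is tame. Where $0<H(a,\infty)<\infty$, set
$$M(a)=H(a,\infty),\qquad\phi(a,u)=\inf\{x\mid H(a,x)\ge uM(a)\},\qquad U(a,u)=\frac F{\tilde F}(a,\phi(a,u)),$$
with $0/0=1$. Elsewhere set $M=0$, $\phi=0$ and $U=1$. When $M(a)>0$, the quantile function $\phi(a,\cdot)$ pushes Lebesgue measure forward to $\tilde F(a,x)\,dx/M(a)$. This proves (2) for $m=1$.

For $m>1$, write $x=(x',x_m)$. Apply the case $m=1$ with parameters $(a,x')$ to get $M_1,\phi_1,U_1$. If $F(a,\cdot)$ is integrable, then so is $F(a,x',\cdot)$ for almost all $x'$, and the left side of (2) equals
$$\int M_1(a,x')\int_0^1\chi\big(x',\phi_1(a,x',u_m)\big)\,U_1(a,x',u_m)\,du_m\,dx'.$$
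Taking $\chi=1$ shows that $M_1(a,\cdot)$ is integrable. Now apply the induction hypothesis to $M_1$, with the inner integral as the Borel function. ∎

**Lemma A.3.** *Under the assumptions of Theorem 2.4, there is an o-minimal structure containing $\exp$ that defines the set $\Omega=\{\mathcal L>0\}$ and functions $\Lambda\colon\Omega\to\mathbb R$ and $\Gamma\colon\Omega\to[0,\infty)$ with the following properties.*

*(S1) There is $C_0$ with $|\log\mathcal L-\Lambda|\le C_0$, and $\Gamma\le\|\nabla\mathcal L\|/\mathcal L$.*

*(S2) For every definable family of curves $\gamma_a\colon Z_a\to\Omega$ with $Z_a\subseteq\mathbb R$ and $\Lambda(\gamma_a(s))=s$,*
$$\sup_a\int_{Z_a}\big(1-\Gamma(\gamma_a(s))\|\gamma_a'(s)\|\big)_+\,ds<\infty.$$

*Proof.* In case (b), we can add $\exp$ to the structure without losing o-minimality [22]. Take $\Lambda=\log\mathcal L$ and $\Gamma=\|\nabla\Lambda\|$. The integrand in (S2) vanishes by the chain rule.

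In case (a), let $\mathcal L_0$ be the contribution of the atoms, which is tame. Choose a unit cube $Q$ on which $q$ is a constant $q_\infty$. Then
$$\mathcal L(\theta)=\int\big(p(x)F(\theta,x)+q_\infty^{-1}\mathbf 1_Q(x)\mathcal L_0(\theta)\big)\,q(x)\,dx.$$
Let $\pi$ be the nearest-point projection onto a closed ball so large that $q=q\circ\pi$. Lemma A.2 with $\chi=q$ gives
$$\mathcal L=Mw,\qquad w(\theta)=\int_{(0,1)^m}U(\theta,u)\,q\big(\pi(\phi(\theta,u))\big)\,du.$$
Here $w$ lies between two positive constants. So $\Omega=\{M>0\}$ and $\Lambda=\log M$ are tame, and $\log\mathcal L-\Lambda=\log w$ is bounded.

The map $\Psi=(U,\pi\circ\phi)$ is bounded and tame. Since $q$ is Lipschitz,
$$|\log w(\theta)-\log w(\theta')|\lesssim\Delta_0(\theta,\theta'):=\int_{(0,1)^m}\|\Psi(\theta,u)-\Psi(\theta',u)\|\,du.$$
Apply Lemma A.2 again, to this integral with $\chi=1$, and multiply the resulting function by a large constant. We obtain a tame $\Delta$ with
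$$|\log w(\theta)-\log w(\theta')|\le\Delta(\theta,\theta')\lesssim\Delta_0(\theta,\theta').\tag{3}$$
Define the tame function
$$\Gamma(\theta)=\limsup_{\theta'\to\theta}\frac{\big(|\Lambda(\theta')-\Lambda(\theta)|-\Delta(\theta,\theta')\big)_+}{\|\theta'-\theta\|}.$$
By (3), the numerator is at most $|\log\mathcal L(\theta')-\log\mathcal L(\theta)|$. This proves (S1).

For (S2), let $h>0$. Put $\Delta_h(s)=\Delta(\gamma_a(s),\gamma_a(s+h))$ if $s,s+h\in Z_a$, and $\Delta_h(s)=0$ otherwise. The definition of $\Gamma$ gives, for almost every $s\in Z_a$,
$$\liminf_{h\downarrow0}\frac{\Delta_h(s)}h\ge\big(1-\Gamma(\gamma_a(s))\|\gamma_a'(s)\|\big)_+.$$
By (V), the total variation of $s\mapsto\Psi(\gamma_a(s),u)$ is bounded uniformly in $(a,u)$. With (3), this gives $\sum_{j\in\mathbb Z}\Delta_h(s+jh)\le C$ for all $a,h,s$. Integrating over $s\in[0,h]$ yields $h^{-1}\int_{\mathbb R}\Delta_h\le C$. Fatou's lemma now proves (S2). ∎

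*Proof of Theorem 2.4.* **(i)** For $R\ge1$, put
$$X_R=\{\theta\in\Omega\mid\|\theta\|\le R,\ R\,\Gamma(\theta)\le1\},\qquad Z_R=\Lambda(X_R).$$
Choose a definable family $\gamma_R\colon Z_R\to X_R$ with $\Lambda(\gamma_R(s))=s$. By (V) applied to $\gamma_R/R$, the integrals $\int_{Z_R}\Gamma(\gamma_R)\|\gamma_R'\|$ are uniformly bounded. By (S2), so are the Lebesgue measures of the sets $Z_R$. These sets also have boundedly many components. Hence the closed $(C_0+1)$-neighbourhood of $Z_R$ is covered by $C_1$ unit intervals, with $C_1$ independent of $R$.

Let $c>0$ be a generalized critical value. We claim that $\log c$ lies in this neighbourhood for all large $R$. If $c$ is a critical value, this follows directly from (S1). Otherwise a sequence witnessing $c$ tends to infinity, so by (S1) the definable set
$$\{\theta\in\Omega\mid|\Lambda(\theta)-\log c|\le C_0+1,\ \|\theta\|\,\Gamma(\theta)\le1\}$$
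is unbounded. It therefore meets the sphere of radius $R$ for all large $R$, which proves the claim.

Consequently, at most $C_1$ such numbers $\log c$ can have pairwise distances greater than one. They thus form a bounded set, and $\varepsilon(\mathcal L)>0$.

**(ii)** Now $\Omega=\mathbb R^d$. Put $c_1=ce^{-C_0}$, so that $e^{\Lambda(\theta)}\ge c_1\langle\theta\rangle^{-\kappa}$. Let $\delta=\kappa c_1/8$ and
$$X=\{\theta\mid e^{\Lambda(\theta)}\Gamma(\theta)\le\delta\langle\theta\rangle^{-\kappa-1}\}.$$
Suppose that $\Lambda$ is unbounded below on $X$. Then there is a definable curve $\gamma\colon(-\infty,s_0)\to X$ with $\Lambda(\gamma(s))=s$. The function $\rho(s)=\langle\gamma(s)\rangle$ tends to infinity as $s\to-\infty$.

By (S2), the definable set where $\Gamma(\gamma)\|\gamma'\|<\frac12$ has finite measure, so it is bounded. Each ratio $\gamma_i'/\rho'$ has a limit in $[-\infty,\infty]$ as $s\to-\infty$. By l'Hôpital's rule, this limit equals that of $\gamma_i/\rho$. Hence $\|\gamma'\|/|\rho'|\to1$. For all sufficiently negative $s$, we therefore have $\rho'<0$ and
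$$e^s\le2e^s\,\Gamma(\gamma)\|\gamma'\|\le4\delta\rho^{-\kappa-1}|\rho'|.$$
Integrating from $-\infty$ gives $e^s\le\frac12c_1\rho(s)^{-\kappa}$, a contradiction.

So there is $b>0$ such that $X$ does not meet $\{\mathcal L<b\}$. On this sublevel set, (S1) gives
$$\|\nabla\mathcal L(\theta)\|\ge\mathcal L(\theta)\Gamma(\theta)\ge e^{-C_0}\delta\langle\theta\rangle^{-\kappa-1}.$$
The remaining range is covered by the following immediate consequence of the definition of $\varepsilon(\mathcal L)$, valid for every nonnegative $C^1$ function:
$$\inf\{\langle\theta\rangle\|\nabla\mathcal L(\theta)\|\mid b\le\mathcal L(\theta)\le B\}>0\qquad\text{if }b>0\text{ and }B<\varepsilon(\mathcal L).\tag{4}$$
∎

## B Proof of Theorem 2.7

### Idea of proof

Parameters grow at most like the square root of time. If the loss had a positive limit, (4) would make the squared gradient non-integrable. For flows, this argument appears in [1]. For SGD, we control the loss and the parameter norm together by a stopping time. Before that time, all error terms are summable.

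*Proof of Theorem 2.7.* **Step 1: Derivative bounds.** Every derivative of $\psi$ is definable, so it has limits in $[-\infty,\infty]$ at $\pm\infty$. The limits of $\psi'$ are finite by sublinearity. If $\psi^{(j)}$ is bounded, the limits of $\psi^{(j+1)}$ vanish. Hence $\psi^{(j)}$ is bounded for each $j\ge1$. Induction over the layers gives
$$\|z_i\|\lesssim\langle x\rangle\langle\theta\rangle^i,\qquad\|D_\theta z_i\|\lesssim\langle x\rangle\langle\theta\rangle^{i-1},\qquad\|D^2_\theta z_i\|\lesssim\langle x\rangle^2\langle\theta\rangle^{2i-2}.\tag{5}$$

Since $\ell\ge0$ vanishes on the diagonal and has a Lipschitz gradient in $u$, we have $\|\nabla_u\ell\|^2\lesssim\ell\lesssim\|u-y\|^2$. Choose $D\ge1$ with $\|f(x)\|\lesssim\langle x\rangle^D$. Then
$$F\lesssim\langle x\rangle^{2D}\langle\theta\rangle^{2k},\qquad\|\nabla_\theta F\|\lesssim\langle x\rangle\langle\theta\rangle^{k-1}\sqrt F.\tag{6}$$
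By dominated convergence, $\mathcal L$ is finite and $C^1$, with $\nabla\mathcal L=\int\nabla_\theta F\,d\mu$.

**Step 2: The flow.** The loss is non-increasing along $\Theta$, and $\int_0^\infty\|\nabla\mathcal L(\Theta)\|^2dt\le\mathcal L(\theta_0)$. By Cauchy–Schwarz, $\|\Theta(t)-\theta_0\|\le\sqrt{t\mathcal L(\theta_0)}$. If the limiting loss were positive, (4) would give $\|\nabla\mathcal L(\Theta(t))\|^2\gtrsim1/(1+t)$, which is not integrable. This proves (i).

**Step 3: Estimates on a sublevel set.** Fix $B$ with $\mathcal L(\theta_0)<B<\varepsilon(\mathcal L)$, and let $\mathcal L(\theta)\le B$. Expanding first $\ell$ and then the response, and using (5), we obtain for every $v\in\mathbb R^d$
$$|F(\theta+v,x)-F(\theta,x)-\nabla_\theta F(\theta,x)\cdot v|\lesssim\big(1+\sqrt{F(\theta,x)}\big)\langle x\rangle^2(\langle\theta\rangle+\|v\|)^{2k-2}\|v\|^2.$$
Integration and Cauchy–Schwarz give
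$$|\mathcal L(\theta+v)-\mathcal L(\theta)-\nabla\mathcal L(\theta)\cdot v|\lesssim(\langle\theta\rangle+\|v\|)^{2k-2}\|v\|^2.\tag{7}$$
Similarly, (6) gives $\|\nabla\mathcal L(\theta)\|\lesssim\langle\theta\rangle^{k-1}$. For each fixed $a>0$, we also have
$$\int\langle x\rangle^aF(\theta,x)\,d\mu(x)\lesssim\langle\theta\rangle^{2\delta}.\tag{8}$$
Indeed, the region $\langle x\rangle^a\le\langle\theta\rangle^{2\delta}$ contributes at most $B\langle\theta\rangle^{2\delta}$. On its complement, (6) bounds the integrand by a multiple of a fixed power of $\langle x\rangle$.

**Step 4: One step of SGD.** We may assume $\sigma\le1$, so that $\eta_n\tau_n^{k-1}\le1$. Put $A=\langle\theta_0\rangle+1+\sqrt B$ and
$$T=\inf\{n\mid\mathcal L(\theta_n)>B\text{ or }\langle\theta_n\rangle>A\sqrt{\tau_n}\}.$$
Write $G_n=\nabla\mathcal L(\theta_n)$ and $\xi_n=g_n-G_n$, and let $\mathbb E_n$ be the conditional expectation given the samples before step $n$. Then $\mathbb E_n\xi_n=0$. Define $r_n$ by
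$$\mathcal L(\theta_{n+1})=\mathcal L(\theta_n)-\eta_n\|G_n\|^2-\eta_nG_n\cdot\xi_n+r_n.\tag{9}$$

On $\{n<T\}$ we have $\eta_n\langle\theta_n\rangle^{2k-2}\lesssim1$. By (6), a single-sample step $v=-\eta_n\nabla_\theta F(\theta_n,x)$ then satisfies $\|v\|\lesssim\langle x\rangle^{D+1}\langle\theta_n\rangle$. Using (6) again, the right side of (7) is
$$\lesssim\eta_n^2\langle\theta_n\rangle^{4k-4}\langle x\rangle^aF(\theta_n,x),\qquad a=(2k-2)(D+1)+2.$$
The right side of (7) is convex in $v$, so Jensen's inequality reduces mini-batches and full gradients to single samples. With (6) and (8), we conclude that on $\{n<T\}$,
$$\mathbb E_n|r_n|\lesssim\eta_n^2\tau_n^{2k-2+\delta},\qquad\mathbb E_n\|\xi_n\|^2\lesssim\tau_n^{k-1+\delta},\qquad\|G_n\|^2\lesssim\tau_n^{k-1}.$$
The constants do not depend on the step or batch sizes.

**Step 5: The whole trajectory.** By Step 4, the martingales
$$Y_n=\sum_{j<n\wedge T}\eta_jG_j\cdot\xi_j,\qquad Z_n=\sum_{j<n\wedge T}\eta_j\xi_j$$
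have second moments $\lesssim\sigma$, and $\mathbb E\sum_{j<T}|r_j|\lesssim\sigma$. In particular, $Y_n$ converges almost surely. By Doob's and Markov's inequalities, with probability at least $1-C\sigma$,
$$\sup_n|Y_n|+\sum_{j<T}|r_j|\le B-\mathcal L(\theta_0),\qquad\sup_n\|Z_n\|\le1.$$
On this event, summing (9) and then applying Cauchy–Schwarz gives, for every finite $n\le T$,
$$\mathcal L(\theta_n)+\sum_{j<n}\eta_j\|G_j\|^2\le B,\qquad\langle\theta_n\rangle\le\langle\theta_0\rangle+\sqrt{B\tau_n}+1\le A\sqrt{\tau_n}.$$
Thus $T=\infty$, and the last two assertions of (ii) hold. By (9), the sequence $\mathcal L(\theta_n)$ converges. If its limit were positive, (4) would give $\|G_n\|^2\gtrsim1/\tau_n$ for large $n$. This is impossible, since $\sum_n\eta_n/\tau_n\ge\sum_n\log(\tau_{n+1}/\tau_n)=\infty$. ∎

## C Proof of Theorem 3.3

### Idea of proof

We treat the states of the neurons as independent variables in $S$. The derivatives of the approximation error then become polynomials, and sublinearity shows that they have no common zero. A semialgebraic Łojasiewicz inequality bounds one of them from below by a power of $\langle\theta\rangle$. Hence the error can be tiny only on a small set of inputs. A covering argument transfers this to finite datasets.

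After permuting the outputs and rotating the inputs, we may assume that $\deg f_1\ge2$ and that the top homogeneous part of $f_1$ does not vanish at $v=(1,0,\dots,0)$. Then $t\mapsto f_1(x+tv)$ has degree at least two for every $x$. Let $e_\theta$ be the first component of $\mathcal N_\theta-f$.

**Lemma C.1.** *There are integers $J,a\ge1$ with the following property. For every cube $Q\subseteq\mathbb R^m$, all sufficiently large $R$, all $\|\theta\|\le R$ and all $x\in Q$,*
$$\max_{0\le j\le J}|\partial_1^je_\theta(x)|\ge R^{-a},\qquad\max_{0\le j\le J+1}|\partial_1^je_\theta(x)|\le R^a.$$

*Proof.* Attach a variable $y_\nu\in\mathbb R^s$ to each hidden neuron $\nu$ and declare its output to be $h(y_\nu)$. Each pre-activation $z_\nu$ is then a polynomial in $\omega=(\theta,x,(y_\nu)_\nu)$. So is $P_0$, the first output of the network minus $f_1(x)$. Define a polynomial vector field $\mathcal V$, layer by layer, through
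$$\mathcal V\theta=0,\qquad\mathcal Vx=v,\qquad\mathcal Vy_\nu=(\mathcal Vz_\nu)\,V(y_\nu).$$
This is well defined because $z_\nu$ involves only $\theta$ and the preceding layer. Put $P_j=\mathcal V^jP_0$. By Hilbert's basis theorem, there is $J\ge1$ such that all $P_j$ lie in the ideal $(P_0,\dots,P_J)$.

Let $\Sigma$ be the closed semialgebraic set on which all $y_\nu$ lie in $S$, and fix $\omega\in\Sigma$. Let $Y_\nu$ be the solution of $Y'=V(Y)$ starting at $y_\nu$. The integral curve of $\mathcal V$ through $\omega$ is given, layer by layer, by
$$x(t)=x+tv,\qquad y_\nu(t)=Y_\nu\big(z_\nu(t)-z_\nu(0)\big).$$
By (N1) and induction, this curve is analytic on $\mathbb R$, and all $z_\nu(t)$ and $h(y_\nu(t))$ are Lipschitz in $t$.

Suppose that $P_0,\dots,P_J$ vanish at $\omega$. Then all $P_j$ do, so $P_0$ vanishes along the entire curve by analyticity. This makes $t\mapsto f_1(x+tv)$ Lipschitz on $\mathbb R$, which is false.

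Thus $\sum_{j\le J}P_j^2>0$ on $\Sigma$. For large $\rho$, its minimum over $\{\omega\in\Sigma\mid\|\omega\|\le\rho\}$ is a positive semialgebraic function of $\rho$. It is therefore bounded below by a negative power of $\rho$.

Finally, consider the actual states of the network, $y_\nu=Y_\psi(z_\nu)$. They lie in $\Sigma$ and trace an integral curve of $\mathcal V$ as $x$ moves in direction $v$. Hence $P_j(\omega)=\partial_1^je_\theta(x)$ at these states. By (N2) and (5), $\|\omega\|$ is polynomially bounded in $\langle\theta\rangle$ and $\langle x\rangle$. Both estimates follow, with $a$ independent of $Q$, since $\|x\|\le R$ on $Q$ for large $R$. ∎

**Lemma C.2.** *For every cube $Q$ there is $C_Q$ such that, for all sufficiently large $R$, all $\|\theta\|\le R$ and all $\lambda>0$,*
$$\operatorname{vol}\{x\in Q\mid|e_\theta(x)|\le\lambda\}\le C_QR^{3a}\lambda^{1/J}.$$

*Proof.* The bound is trivial for $\lambda\ge R^{-a}/2$, so assume $\lambda<R^{-a}/2$. Cut each segment of $Q$ parallel to $v$ into $O(R^{2a})$ pieces of length at most $R^{-2a}/2$. By Lemma C.1, each piece has an index $j\le J$ with $|\partial_1^je_\theta|\ge R^{-a}/2$ throughout.

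If $j=0$, the sublevel set misses the piece. Suppose that $j\ge1$ and that the sublevel set meets the piece in measure $L>0$. It then contains $j+1$ points of the piece at pairwise distances at least $L/(2j)$. The mean value theorem for divided differences gives
$$\frac{R^{-a}}{2\,j!}\le(j+1)\lambda\Big(\frac{2j}L\Big)^j.$$
So $L\lesssim(R^a\lambda)^{1/j}\le(R^a\lambda)^{1/J}\le R^a\lambda^{1/J}$. Sum over the pieces and apply Fubini's theorem. ∎

*Proof of Theorem 3.3.* Put $N=J(d+1)$, $K=(k+1)d+3aN+1$ and $\kappa=2K$.

**Case 1: $\mu$ has a nonzero absolutely continuous part.** Its density is bounded below by a positive constant on some set $X$ of positive measure inside a cube $Q$. Apply Lemma C.2 with $\lambda=R^{-K}$. Since $K>3aJ$, for large $R$ and all $\|\theta\|\le R$ we have $|e_\theta|>R^{-K}$ on at least half of $X$. Regularity of $\ell$ gives $\mathcal L(\theta)\gtrsim R^{-2K}$, which proves the claim.

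**Case 2: Atoms.** Fix a cube $Q$, let $R$ be large and put $\lambda=R^{-K}$. Let $\mathcal B_R\subseteq Q^N$ consist of the tuples for which some $\|\theta\|\le R$ satisfies $\max_i|e_\theta(x_i)|\le\lambda$.

By (5), for $x\in Q$ the map $\theta\mapsto e_\theta(x)$ is $R^k$-Lipschitz on the ball of radius $R$. This ball has a $\lambda R^{-k}$-net with $O((R^{k+1}/\lambda)^d)$ points. For each tuple in $\mathcal B_R$, some net point has error at most $2\lambda$ at all $N$ entries. Lemma C.2 therefore gives
$$\operatorname{vol}(\mathcal B_R)\lesssim\big(R^{k+1}/\lambda\big)^d\big(R^{3a}\lambda^{1/J}\big)^N=R^{K-1}\lambda=R^{-1}.$$
By the Borel–Cantelli lemma, almost every tuple in $Q^N$ lies in only finitely many of the sets $\mathcal B_{2^j}$. Exhausting $\mathbb R^m$ by cubes, we find that almost every tuple in $(\mathbb R^m)^N$ satisfies
$$\exists c>0\ \ \forall\theta\in\mathbb R^d\colon\quad\max_i|e_\theta(x_i)|\ge c\langle\theta\rangle^{-K}.\tag{10}$$

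The tuples violating (10) form a definable null set. This set has dimension less than $mN$, and so does its closure [19, Chapter 4]. Let $\mathcal D_N$ be the complement of the closure, which is open, dense and conull. If $\mu$ has atoms at all entries of a tuple in $\mathcal D_N$, then (10) and regularity of $\ell$ give $\mathcal L(\theta)\gtrsim\langle\theta\rangle^{-2K}$. ∎

## D Proof of Proposition 3.5

We follow the classical construction used in [1] and track the growth of the error in $x$.

*Proof.* For $1\le j\le D$, choose $b_j$ with $\psi^{(j)}(b_j)\ne0$. The derivative $\psi^{(j+1)}$ is bounded by Step 1 of Appendix B. Taylor's theorem therefore gives, uniformly in $z\in\mathbb R$,
$$\frac{j!\,\psi(b_j+\delta z)}{\psi^{(j)}(b_j)\,\delta^j}=z^j+p_{j,\delta}(z)+O(\delta|z|^{j+1}),$$
where $p_{j,\delta}$ is a polynomial of degree less than $j$.

The $j$-th powers of linear forms span the homogeneous polynomials of degree $j$. So each such polynomial is a linear combination of $\binom{j+m-1}{m-1}$ of them, and for $j=1$ one suffices. For each component of $f$, remove the part of degree $j$ for $j=D,\dots,1$ in turn. At each stage, choose $\delta$ small and absorb the terms $p_{j,\delta}$ into the remaining polynomial. The final constant goes into the output bias. This uses
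$$1+\sum_{j=2}^D\binom{j+m-1}{m-1}=\binom{D+m}m-m$$
neurons per component. For every $\zeta\in(0,1)$, it yields a shallow network $g_\zeta$ with $\|g_\zeta(x)-f(x)\|\le\zeta\langle x\rangle^{D+1}$.

Place $g_\zeta$ in the wide layer. In every other hidden layer, pass each coordinate through
$$\iota_\zeta(z)=\frac{\psi(b_1+\zeta z)-\psi(b_1)}{\zeta\,\psi'(b_1)}.$$
We have $|\iota_\zeta(z)|\lesssim|z|$ uniformly in $\zeta$, and $\iota_\zeta$ tends to the identity locally uniformly as $\zeta\to0$. The resulting responses thus converge pointwise to $f$ and are uniformly $O(\langle x\rangle^{D+1})$. Since $\ell(u,y)\lesssim\|u-y\|^2$, dominated convergence shows that their losses tend to zero. ∎
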